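\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNPpoly}{\mathrm{coNP/poly}}
\DeclareMathOperator{\poly}{poly}

\title{Optimal Transformations among the Notions of Opacity\\ for Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An opaque system hides its secret from a passive observer. Balun and Masopust, extending results of Wu and Lafortune, showed that current-state, language-based, initial-state, K-step, infinite-step, and initial-and-final-state opacity (IFO) are transformable to each other. We determine how many states such transformations need. For $n$-state systems with at least two observable events, the optimal number of states of a logarithmic-space transformation is $\Theta(n)$ between any two of the first five notions, even with $K$ given in binary, and $\Theta(n^2)$ from IFO to any of them. Both bounds are attained while preserving determinism and the number of observable events. From the five notions to IFO, the optimum is $\Theta(\sqrt n)$, provided that the input has polynomially many observable events and the output may have more of them. The lower bounds are unconditional. Under the exponential time hypothesis, polynomial-time transformations cannot achieve a smaller order for polynomial-size alphabets, and IFO cannot be verified in time $2^{o(n^2)}$. The latter bound is tight and, under this hypothesis, answers a question of Masopust and Osi\v{c}ka.
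\end{abstract}

\section{Introduction}
Many systems have to operate in view of an intruder without disclosing some part of their behavior. Opacity formalizes this requirement for discrete-event systems. The intruder knows the model and sees some of its events, and the system is opaque if no observation proves that the secret has occurred. Overviews are given by Jacob et al.~\cite{JLF} and Yin~\cite{Yin}.

Different kinds of secrets lead to different notions. We consider current-state opacity (CSO), language-based opacity (LBO), initial-state opacity (ISO), K-step opacity (K-SO), infinite-step opacity (INSO), and initial-and-final-state opacity (IFO), all for finite automata. We call the first five the \emph{basic notions}.

Wu and Lafortune~\cite{WL} gave transformations among CSO, LBO, IFO and, with a restriction, ISO. Balun and Masopust~\cite{BM} completed the picture: all six notions are transformable to each other in polynomial time, preserving determinism and the number of observable events (the latter with an exception for ISO and a single event). Their transformation from K-SO adds about $K$ states. They later replaced it by one that is polynomial in $\log K$ and in the number $n$ of states~\cite{BM2}.

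Since verification takes time exponential in $n$, the number of states that a transformation produces decides whether it is useful. This matters most for IFO, whose transformation to the other notions takes $n$ copies of the system and leads to an algorithm with running time $2^{n^2}$, up to a polynomial factor. Masopust and Osi\v{c}ka~\cite{MO} showed that the existing algorithms for IFO do take super-exponential time, and asked whether an exponential-time algorithm exists. The best lower bounds for arbitrary algorithms that we know of are due to Balun et al.~\cite{BMO}. They exclude time $2^{o(n)}$ under the exponential time hypothesis (ETH) and time $2^{n/(2+\eps)}$ under its strong version (SETH), and they do not distinguish IFO from the basic notions.

In this paper, we determine the optimal order of the number of states of a logarithmic-space transformation for each of the thirty ordered pairs of notions; see Table~\ref{tab} and Theorem~\ref{main}. The lower bounds assume nothing about how a transformation works, except that it preserves the answer.

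\begin{table}[ht]\centering
\begin{tabular}{@{}lllll@{}}\toprule
From & To & Observable events & States & Lower bound\\\midrule
basic & basic & preserved & $O(n)$ & $\Omega(n)$\\
IFO & basic & preserved & $O(n^2)$ & $\Omega(n^2)$\\
basic & IFO & $\poly(n,\ell)$ & $O(\sqrt n+\log\ell)$ & $\Omega(\sqrt n)$\\
basic & IFO & preserved & $O(n)$ & not $O(n^{1-\eps})$ unless $\NP\subseteq\coNPpoly$\\\bottomrule
\end{tabular}
\caption{Logarithmic-space transformations of instances with $n$ states and $\ell\ge2$ observable events. All of them preserve determinism. The first three lower bounds are unconditional and allow any number of events in the output.}\label{tab}
\end{table}

The upper bounds in the first, second, and fourth rows are implicit in~\cite{WL,BM}, except for the transformations from K-SO. The new results are the linear bound for K-SO with a constant independent of $K$, the transformation to IFO with about $\sqrt n$ states, and the lower bounds. The main tool is an automaton with $O(N)$ states that maintains a rewritable tape of $N^2$ cells in the relation between its initial and current states. Kim and Roush~\cite{KR} showed that two relations on $N$ points can generate $2^{\Omega(N^2)}$ relations, a fact used in~\cite{MO} to analyze particular algorithms. A lower bound for all algorithms needs more, namely a way to test and overwrite the stored symbols.

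The results have two consequences for the verification of IFO. First, it needs space $\Omega(n^2)$, even for deterministic systems with two observable events. Second, for polynomial-size alphabets, it is not possible in time $2^{o(n^2)}$ under ETH, nor in time $2^{(1/4-\eps)n^2}$ under SETH.

We also treat systems with a single observable event. For these, it was left open in~\cite{BM} whether the transformations from K-SO and INSO to CSO can be computed in logarithmic space. We give a different transformation that can.

\section{Preliminaries}
A \emph{nondeterministic finite automaton} (NFA) is a structure $G=(Q,\Sigma,\delta,I,F)$ with $\delta\colon Q\times\Sigma\to2^Q$, initial states $I$, and marked states $F$. It marks the language $L_m(G)=\{w\mid\delta(I,w)\cap F\ne\emptyset\}$. As for discrete-event systems in~\cite{BM}, we call $G$ \emph{deterministic} if $|\delta(q,a)|\le1$ for all $q$ and $a$; several initial states are allowed.

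A \emph{discrete-event system} (DES) is an NFA with a set $\Sigma_o\subseteq\Sigma$ of observable events. We omit $F$ if it plays no role. The projection $P\colon\Sigma^*\to\Sigma_o^*$ erases the unobservable events, and strings over $\Sigma_o$ are called \emph{observations}. For $Z\subseteq Q$ and an observation $w$, we write
\[
 Z\cdot w=\bigcup_{v\in P^{-1}(w)}\delta(Z,v).
\]
We say that $w$ \emph{connects} the pair $(p,q)$ if $q\in\{p\}\cdot w$.

Unless stated otherwise, a Turing machine has a read-only input tape and one work tape, and only the work tape counts as space. Logarithmic-space computable functions are closed under composition, because the symbols of an intermediate result can be recomputed on demand. We use the theorem of Immerman and Szelepcs\'enyi~\cite{Imm,Sze} in the following form. If the vertices of a graph are $s$-bit strings, $s$ is at least logarithmic in the input length, and edges, sources, and targets are recognizable in space $O(s)$, then unreachability of the targets can be accepted in nondeterministic space $O(s)$.

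ETH states that, for some $\delta>0$, 3-SAT with $v$ variables is not solvable in time $O(2^{\delta v})$. SETH states that for every $\delta>0$ there is $k$ such that $k$-SAT is not solvable in time $O(2^{(1-\delta)v})$~\cite{IP}. Under ETH, 3-SAT with $m$ clauses is not solvable in time $2^{o(m)}$~\cite{IPZ}.

\section{Notions of Opacity}
We use the definitions of~\cite{BM}, rewritten in terms of observations; their origins are discussed there. Let $G=(Q,\Sigma,\delta,I)$ be a DES.

\begin{definition}[CSO]
Given $Q_S,Q_{NS}\subseteq Q$, the system is \emph{current-state opaque} if $(I\cdot w)\cap Q_S\ne\emptyset$ implies $(I\cdot w)\cap Q_{NS}\ne\emptyset$ for every observation $w$.
\end{definition}

\begin{definition}[LBO]
Let the secret and the non-secret language be marked by NFAs $A_S$ and $A_{NS}$ over $\Sigma$. The instance $(A_S,A_{NS})$ is \emph{language-based opaque} if $P(L_m(A_S))\subseteq P(L_m(A_{NS}))$.
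\end{definition}

The underlying system does not affect LBO, and we take it to be the disjoint union of $A_S$ and $A_{NS}$.

\begin{definition}[ISO]
Given $Q_S,Q_{NS}\subseteq I$, the system is \emph{initial-state opaque} if $Q_S\cdot w\ne\emptyset$ implies $Q_{NS}\cdot w\ne\emptyset$ for every observation $w$.
\end{definition}

\begin{definition}[IFO]
Given sets $Q_S,Q_{NS}\subseteq I\times Q$ of secret and non-secret pairs, the system is \emph{initial-and-final-state opaque} if every observation that connects a secret pair also connects a non-secret pair.
\end{definition}

\begin{definition}[K-SO and INSO]
Given $Q_S,Q_{NS}\subseteq Q$ and an integer $K\ge0$, the system is \emph{K-step opaque} if
\[
 ((I\cdot s)\cap Q_S)\cdot t\ne\emptyset\quad\text{implies}\quad((I\cdot s)\cap Q_{NS})\cdot t\ne\emptyset
\]
for all observations $s,t$ with $|t|\le K$. It is \emph{infinite-step opaque} if this holds for all $s,t$.
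\end{definition}

An instance $y$ lists its states, events, transitions, and secret and non-secret sets. The number $K$ is part of the instance and is written in binary. We denote the length of $y$ by $|y|$, its number of states by $n$, and its number of observable events by $\ell$. A \emph{transformation} from a notion $X$ to a notion $Y$ maps every instance of $X$ to an instance of $Y$ that is opaque if and only if the given instance is.

\section{Transformations}
Let $\kappa(\mathrm{IFO})=2$, and let $\kappa(X)=1$ for every basic notion $X$. This section proves the following theorem.

\begin{theorem}\label{main}
Let $X$ and $Y$ be two of the six notions.
\begin{enumerate}
\item For $\ell\ge2$, there is a logarithmic-space transformation from $X$ to $Y$ that produces $O(n^{\kappa(X)})$ states and preserves determinism and $\ell$. If $X$ is basic and $Y$ is IFO, there is also one that produces a deterministic system with $O(\sqrt n+\log\ell)$ states and $\poly(n,\ell)$ events. The constants do not depend on $\ell$ or $K$.
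\item For every logarithmic-space transformation from $X$ to $Y$, there is $c>0$ such that, for all sufficiently large $n$, some deterministic instance with at most $n$ states and two observable events is mapped to an instance with at least $c\,n^{\kappa(X)/\kappa(Y)}$ states.
\item Under ETH, no polynomial-time transformation from $X$ to $Y$ produces $o(n^{\kappa(X)/\kappa(Y)})+O(\log\ell)$ states on all instances.
\item If $X$ is basic and $\eps>0$, then no polynomial-time transformation from $X$ to IFO preserves $\ell=2$ and produces $O(n^{1-\eps})$ states, unless $\NP\subseteq\coNPpoly$.
\end{enumerate}
\end{theorem}

Part~1 follows by composing the transformations of Sections~\ref{sec:lbo} and~\ref{sec:ifo}, which all pass through LBO. Parts~2--4 are proved in Section~\ref{sec:opt}. We begin with three auxiliary constructions, each computable in logarithmic space.

The first is the binary encoding of events from~\cite{BM}. Let $\Lambda\subseteq\Sigma_o$ have at least two elements, let $h=\lceil\log_2|\Lambda|\rceil$, and fix an injection $e\colon\Lambda\to\{0,1\}^h$, where $0$ and $1$ are new observable events. Extend $e$ to observations by letting it fix the other events. Replace every transition $(p,a,q)$ with $a\in\Lambda$ by a path from $p$ to $q$ labeled $e(a)$. Its inner states are the states $p_v$ for the nonempty proper prefixes $v$ of $e(a)$. They are shared by all paths that leave $p$, and they are neither initial nor marked.

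\begin{lemma}\label{enc}
The encoded system has at most $2|\Lambda|n$ states and $\ell-|\Lambda|+2$ observable events, and it is deterministic if the original is. A run from an old state ends in an old state if and only if its observation is in the image of $e$. The observation $e(w)$ connects two old states if and only if $w$ connects them in the original system. The encoding preserves LBO, ISO, and IFO.
\end{lemma}
\begin{proof}
The bounds and determinism are immediate. The images of the events under $e$ form a prefix code, and a run is in a new state exactly when it has read a nonempty proper prefix of a codeword after its last complete codeword. This gives the two claims on runs, and hence the claims for LBO and IFO. Every new state lies on a path to an old state. Thus the observations possible from an old state $p$ are the prefixes of the strings $e(w)$, where $w$ was possible from $p$. Since $e(w)$ is a prefix of $e(w')$ only if $w$ is a prefix of $w'$, ISO is preserved as well.
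\end{proof}

\begin{lemma}\label{det}
Every DES can be turned into a deterministic DES with at most $(\ell+1)n$ states and the same observable events, in which every observation connects the same pairs of old states as before. This preserves LBO and IFO.
\end{lemma}
\begin{proof}
Take an unobservable event $u_q$ for every state $q$. Relabel every unobservable transition into $q$ by $u_q$. Replace every observable transition $(p,a,q)$ by $(p,a,p_a)$ and $(p_a,u_q,q)$, where $p_a$ is a new unmarked state depending only on $p$ and $a$.
\end{proof}

The third construction checks the use of a circular tape. Let $\Delta$ be an alphabet, let $\Gamma=\Delta\times\Delta$, and let $x=x_0\cdots x_{k-1}\in\Delta^k$ be the initial content of the tape. The event $(c,c')$ means ``read $c$, write $c'$, and move to the next cell.'' For a string $w=(c_0,c'_0)\cdots(c_{m-1},c'_{m-1})$, we call $c_0\cdots c_{m-1}$ and $c'_0\cdots c'_{m-1}$ its first and second \emph{track}, and we put
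\[
 \xi_0\xi_1\xi_2\cdots=x\,c'_0\cdots c'_{m-1}.
\]
The string $w$ is \emph{consistent with} $x$ if $c_t=\xi_t$ for all $t<m$.

\begin{lemma}\label{tape}
There is a deterministic automaton $B(x)$ with $|\Delta|k+1$ states that marks exactly the strings over $\Gamma$ that are not consistent with $x$.
\end{lemma}
\begin{proof}
The states are $(j,b)$, for $0\le j<k$ and $b\in\Delta$, and a marked state $\bot$ with self-loops under all events. The initial states are $(j,x_j)$. The event $(c,c')$ moves $(j,b)$ to $(j-1,b)$ for $j\ge1$, moves $(0,c)$ to $(k-1,c')$, and moves $(0,b)$ to $\bot$ for $b\ne c$. By induction, a consistent prefix of length $t$ leads to the set $\{(j,\xi_{t+j})\mid0\le j<k\}$. The next event reaches $\bot$ if and only if $c_t\ne\xi_t$.
\end{proof}

\subsection{Transformations between LBO and the other notions}\label{sec:lbo}
The constructions of Sections~\ref{sec:from} and~\ref{sec:to} are variants of those in~\cite{WL,BM,BM2,BMO}. We include them because we need their sizes and their computability in logarithmic space. Lemma~\ref{enc} serves here only to restore the number of observable events. If that is not required, it can be omitted, and the constructions apply to every $\ell$.

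\subsubsection{Transforming LBO to the other notions}\label{sec:from}
Let $A_S$ and $A_{NS}$ have the initial states $I_S$ and $I_{NS}$. To their disjoint union, we add states $q_s,q_{ns},q_*$ and an observable event $@$. The event $@$ leads from every marked state of $A_S$ to $q_s$, and from every marked state of $A_{NS}$ to $q_{ns}$. The state $q_*$ has self-loops under $\Sigma_o$, and the initial states are $I=I_S\cup I_{NS}\cup\{q_*\}$. We then apply Lemma~\ref{enc} to $@$ and two old observable events. The secret and non-secret sets are as follows.
\begin{itemize}
\item For CSO, K-SO, and INSO, the state $q_s$ is secret and all other states are non-secret.
\item For ISO, $Q_S=I_S$ and $Q_{NS}=I_{NS}\cup\{q_*\}$.
\item For IFO, $Q_S=I\times\{q_s\}$ and $Q_{NS}=I\times\{q_{ns}\}$.
\end{itemize}

\begin{theorem}\label{fromLBO}
For $\ell\ge2$, this is a logarithmic-space transformation from LBO to each of the other notions, for every $K$. It produces $O(n)$ states and preserves determinism and $\ell$.
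\end{theorem}
\begin{proof}
Let $O_S=P(L_m(A_S))$ and $O_{NS}=P(L_m(A_{NS}))$. By Lemma~\ref{enc}, the state $q_s$ is reached exactly under the observations $e(w@)$ with $w\in O_S$. Such an observation reaches $q_{ns}$ if and only if $w\in O_{NS}$, and it reaches no third state. This proves the claim for CSO and IFO. Since no transition leaves $q_s$, it also proves it for K-SO and INSO.

For ISO, consider the system before the encoding. The observations possible from $Q_{NS}$ form the set $\Sigma_o^*\cup O_{NS}@$. Those possible from $Q_S$ are the strings of $O_S@$ and some strings of $\Sigma_o^*$. Hence ISO holds if and only if $O_S\subseteq O_{NS}$.
\end{proof}

\subsubsection{Transforming CSO, ISO, and IFO to LBO}\label{sec:to}
For CSO, let $A_S$ and $A_{NS}$ be copies of $G$ with the marked states $Q_S$ and $Q_{NS}$, respectively. For ISO, take copies with the initial states $Q_S$ and $Q_{NS}$ and all states marked. For IFO, let $A_S$ be the disjoint union, over $p\in I$, of copies of $G$ with the initial state $p$ and the marked states $\{q\mid(p,q)\in Q_S\}$, and define $A_{NS}$ in the same way from $Q_{NS}$.

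Correctness is immediate from the definitions. The results have $2n$, $2n$, and at most $2n^2$ states. They use the same alphabet, preserve determinism, and are computable in logarithmic space.

\subsubsection{Transforming K-SO and INSO to LBO}
We first bound $K$ by a pumping argument; compare~\cite{YL}. Suppose that $s$ and $t=t_1\cdots t_m$ violate opacity and that $t$ is as short as possible for this $s$. Choose $q_0\in(I\cdot s)\cap Q_S$ and $q_i\in\{q_{i-1}\}\cdot t_i$ for $1\le i\le m$. The pairs
\[
 \bigl(q_i,\ ((I\cdot s)\cap Q_{NS})\cdot t_1\cdots t_i\bigr),\qquad 0\le i\le m,
\]
are distinct, since a repetition would allow us to shorten $t$. Hence $m<n2^n\le4^n$. We may therefore replace $K$ by $\min\{K,4^n-1\}$ and treat INSO as the case $K=4^n-1$.

As in~\cite{BM}, an event $@$ separates $s$ from $t$, and as in~\cite{BM2}, a counter on the non-secret side limits $|t|$. To keep the size linear, we write the counter into the observation and check it by Lemma~\ref{tape}.

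Let $k=2n$ and $\Delta=\{0,1\}$, and let $x\in\Delta^k$ represent $K$ with the least significant bit first. The events of $\Gamma\cup\{@\}$ are new and observable. The language
\[
 D=\bigcup_{i=0}^{k-1}(0,1)^i\,(1,0)\,\{(0,0),(1,1)\}^{k-i-1}
\]
consists of the strings of $\Gamma^k$ whose second track represents the value of the first track minus one. Let $V$ be the set of strings of $\Sigma_o^*\,@\,(\Sigma_oD)^*$ whose subsequence of $\Gamma$-events is consistent with $x$.

The automaton $A_S$ consists of two copies of $G$. The first contains the initial states. In the second, every state is marked and has self-loops under $\Gamma$. For each $q\in Q_S$, the event $@$ leads from the first copy of $q$ to the second. The automaton $A_{NS}$ is the disjoint union of three automata:
\begin{enumerate}
\item the same construction with $Q_{NS}$ in place of $Q_S$;
\item a deterministic automaton for the complement of $\Sigma_o^*\,@\,(\Sigma_oD)^*$, which needs $O(k)$ states because inside $D$ it stores only a position and a borrow bit;
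\item $B(x)$, with self-loops under $\Sigma_o\cup\{@\}$ added to all states.
\end{enumerate}
Finally, we apply Lemma~\ref{enc} to the five new events and two old observable events.

\begin{theorem}\label{kso}
For $\ell\ge2$, this is a logarithmic-space transformation from K-SO and INSO to LBO. It produces $O(n)$ states, independently of $K$ and $\ell$, and preserves determinism and $\ell$.
\end{theorem}
\begin{proof}
By Lemma~\ref{enc}, it suffices to consider the automata before the encoding. In a string of $V$, consistency forces the $j$th factor from $D$ to change the value $K-j+1$ to $K-j$. Consequently, erasing the $\Gamma$-events from the strings of $V$ gives exactly the strings $s@t$ with $s,t\in\Sigma_o^*$ and $|t|\le K$.

The second and third components of $A_{NS}$ together mark exactly the observations outside $V$. Let $w\in V$ give $s@t$ after the erasure. Then $w\in P(L_m(A_S))$ if and only if $((I\cdot s)\cap Q_S)\cdot t\ne\emptyset$, and $w\in P(L_m(A_{NS}))$ if and only if $((I\cdot s)\cap Q_{NS})\cdot t\ne\emptyset$. Thus the inclusion fails if and only if $G$ is not K-step opaque. Each component has $O(n)$ states and is deterministic if $G$ is.
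\end{proof}

\begin{example}
For $k=2$ and $K=2$, we have $x=01$, and $V$ contains $@\,a\,(0,1)(1,0)\,a\,(1,0)(0,0)$ for every $a\in\Sigma_o$. After this string, the tape holds $00$. No string of $D$ has this first track, so no string of $V$ has a third step after $@$.
\end{example}

\subsection{Transformations to IFO with fewer states}\label{sec:ifo}
The automaton $B(x)$ spends a constant number of states on each cell. We now show that the square root of that number of states suffices if we can ask which initial state leads to which current state.

\subsubsection{Storing $N^2$ symbols in $O(N)$ states}
Let $x\in\Delta^{N^2}$. The system $H(x)$ has the states $p_i$ and $f_i$ for $0\le i<N$, with indices taken modulo $N$, and $d_{j,b}$ for $0\le j\le N$ and $b\in\Delta$. All states are initial. The events are those of $\Gamma\cup\{\$,\#\}$, all observable, and the transitions are the following.
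\begin{enumerate}
\item Under $\$$: $p_i\to p_i$, and $p_i\to d_{j,x_{jN+i}}$ for $0\le j<N$.
\item Under $(c,c')$: $p_i\to p_{i-1}$, $f_i\to f_{i-1}$, and $d_{j,b}\to d_{j,b}$. In addition, $p_0\to d_{N,c'}$, and $d_{0,b}\to f_{N-1}$ for every $b\ne c$.
\item Under $\#$: $p_i\to p_i$, $f_i\to f_i$, and $d_{j,b}\to d_{j-1,b}$ for $j\ge1$.
\end{enumerate}

Intuitively, the runs from $p_i$ store the cells whose position is $i$ modulo $N$. A write affects only one value of $i$, because only one of the rotating $p$-states is $p_0$. A read is tested for all values of $i$, but the resulting state $f_g$ records the position $g$ at which the test failed, and we take it into account only if $g=i$.

For $w=w_0\cdots w_{r-1}\in\Gamma^*$, split into blocks $w_h$ of length $N$, put $\hat w=\$\,w_0\,\#\,w_1\,\#\cdots w_{r-1}\,\#$. Let $R=\{(p_i,f_i)\mid0\le i<N\}$.

\begin{lemma}\label{square}
The string $w$ is consistent with $x$ if and only if $\hat w$ connects no pair of $R$ in $H(x)$.
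\end{lemma}
\begin{proof}
Fix $i$. We show by induction on $h\le r$ that $\$\,w_0\#\cdots w_{h-1}\#$ leads from $p_i$ exactly to the set
\begin{equation}\label{inv}
 \{p_i\}\ \cup\ \{d_{j,\xi_{(h+j)N+i}}\mid0\le j<N\}\ \cup\ \{f_g\mid c_{h'N+g}\ne\xi_{h'N+i}\text{ for some }h'<h\}.
\end{equation}
For $h=0$, this is the definition of the $\$$-transitions. Now consider the block $w_h$, and number its events $g=0,\dots,N-1$.

Before event $g$, the only $p$-state in the set is $p_{i-g}$. It is $p_0$ exactly for $g=i$. Hence the block adds exactly one $d$-state, namely $d_{N,b}$ with $b=c'_{hN+i}=\xi_{(h+N)N+i}$. The old $d$-states stay in place.

Throughout the block, the only $d$-state in the set with the first index $0$ is $d_{0,\xi_{hN+i}}$. Event $g$ takes it to $f_{N-1}$ if and only if $c_{hN+g}\ne\xi_{hN+i}$, and the remaining $N-1-g$ events of the block turn $f_{N-1}$ into $f_g$. The state $p_i$ and the old $f$-states make a full turn and return to themselves.

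Finally, $\#$ removes the $d$-state with the first index $0$ and decreases the first index of the others. This gives~\eqref{inv} for $h+1$.

For $h=r$, the set~\eqref{inv} contains $f_i$ if and only if $c_t\ne\xi_t$ for some $t\equiv i\pmod N$. The lemma follows by considering all $i$.
\end{proof}

\begin{example}
Let $N=2$ and $x=0110$. The event $\$$ leads from $p_0$ to $\{p_0,d_{0,0},d_{1,1}\}$ and from $p_1$ to $\{p_1,d_{0,1},d_{1,0}\}$. After $(0,1)(1,1)\#$, these sets become $\{p_0,d_{0,1},d_{1,1},f_1\}$ and $\{p_1,d_{0,0},d_{1,1},f_0\}$. They represent the tape $1011$, read from the head position, and no pair of $R$ is connected. Had the first event been the incorrect $(1,1)$, the first set would contain $f_0$.
\end{example}

\subsubsection{Transforming linear-space computations to LBO and IFO}
The next lemma is a version of the encoding of computations used by Meyer and Stockmeyer~\cite{MS}.

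\begin{lemma}\label{tm}
For every nondeterministic Turing machine $T$, there is an alphabet $\Delta$ with the following property. Given strings $y,z$ and a number $k\ge|z|+3$ in unary, we can compute in logarithmic space a string $x\in\Delta^k$ and an NFA $M$ over $\Gamma$, with $O(|y|+1)$ states, one initial state, and one marked state, such that:
\begin{enumerate}
\item every string of $L_m(M)$ consistent with $x$ has length divisible by $k$;
\item such a string exists if and only if $T$, started with $y$ on the input tape and $z$ on the work tape, has an accepting computation within the first $k-2$ work cells.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{snapshot} is a string of work symbols, enclosed in the end markers $\vdash$ and $\dashv$, in which exactly one symbol is tagged with a state of $T$ to indicate the head. Let $x$ be the initial snapshot, padded with blanks to length $k$.

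For an input symbol $\sigma$ and $\mu\in\{-1,0,1\}$, let $E_{\sigma,\mu}\subseteq\Gamma^*$ consist of the strings whose tracks are snapshots such that the second arises from the first by one step of $T$ that reads $\sigma$ and moves the input head by $\mu$. Let $E_{acc}$ consist of the strings whose two tracks are the same accepting snapshot. These languages are regular, depend only on $T$, and do not contain the empty string.

The automaton $M$ has a state for each position $h$ of the input head, and the starting position is initial. A copy of an NFA for $E_{\sigma,\mu}$ joins $h$ to $h+\mu$, where $\sigma$ is the input symbol at $h$. A copy of an NFA for $E_{acc}$ joins $h$ to the marked state.

The two tracks of a marked string are sequences of snapshots $\alpha_1\cdots\alpha_r$ and $\beta_1\cdots\beta_r$ with $|\alpha_j|=|\beta_j|$. Consistency means that $\alpha_1\cdots\alpha_r$ is a prefix of $x\beta_1\cdots\beta_r$. Snapshots form a prefix code, so this is equivalent to $\alpha_1=x$ and $\alpha_{j+1}=\beta_j$ for all $j<r$. Thus the consistent marked strings describe exactly the accepting computations on snapshots of length $k$.
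\end{proof}

For $k=N^2$, let $\hat M$ be an NFA marking the strings $\hat w$ such that $w\in L_m(M)$ and $N$ divides $|w|$. We obtain it by adding a counter with values $0,\dots,N$ to $M$, together with a new initial state that reads $\$$. It has $O(N(|y|+1))$ states, one initial state, and one marked state. By Lemmas~\ref{square} and~\ref{tm},
\begin{equation}\label{key}
 T\text{ accepts within }N^2-2\text{ cells}\iff\text{some string of }L_m(\hat M)\text{ connects no pair of }R\text{ in }H(x).
\end{equation}

\begin{theorem}\label{lba}
Let $L$ be a language accepted in nondeterministic linear space, and let $X$ be one of the six notions. There is a logarithmic-space algorithm that maps every nonempty string $z$ to a deterministic instance of $X$ with two observable events and $O(|z|^{1/\kappa(X)})$ states that is opaque if and only if $z\notin L$.
\end{theorem}
\begin{proof}
The language $L$ is accepted by a machine $T$ that receives $z$ on its work tape and uses at most $c|z|$ cells, for an integer $c\ge1$. Apply Lemma~\ref{tm} with empty $y$ and $k=N^2$, where $N=\lceil\sqrt{c|z|+3}\,\rceil$. Then $M$ has constant size.

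The LBO instance $(M,B(x))$ has $O(|z|)$ states. By Lemma~\ref{tape}, it is not opaque if and only if $z\in L$.

For IFO, take the disjoint union of $\hat M$ and $H(x)$, which has $O(N)$ states. The only secret pair consists of the initial and the marked state of $\hat M$, and the non-secret pairs are those of $R$. By~\eqref{key}, this instance is not opaque if and only if $z\in L$.

Both instances have a constant number of events. We apply Lemma~\ref{enc} to all these events and then Lemma~\ref{det}, which multiplies the number of states by a constant. The remaining notions follow from LBO by Theorem~\ref{fromLBO}.
\end{proof}

\subsubsection{Transforming LBO to IFO}
Theorem~\ref{lba} gives the square root of the length of the input. To obtain the square root of its number of states, we keep the input in the events. We need two more lemmas.

\begin{lemma}\label{space}
The opaque instances $y$ of LBO, and also the non-opaque ones, are accepted in nondeterministic space $O(n+\log|y|)$. Moreover, LBO is decidable in time $2^n\poly(|y|)$.
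\end{lemma}
\begin{proof}
The pair $(I_S\cdot w,I_{NS}\cdot w)$ takes $n$ bits, and its successor under an observable event is computable in polynomial time and space $O(n+\log|y|)$. The instance is not opaque if and only if we can reach a pair that contains a marked state of $A_S$ and no marked state of $A_{NS}$. The three claims follow by the Immerman--Szelepcs\'enyi theorem, by guessing a path, and by a graph search, respectively.
\end{proof}

\begin{lemma}\label{control}
Let $H$ be a DES with $n$ states, all initial, and let $R$ be a set of pairs of its states. Let $C$ be an NFA over the observable events of $H$ with $m\ge2$ states, one initial state, and one marked state. We can construct in logarithmic space an IFO instance with $n+O(\log m)$ states that is not opaque if and only if some string of $L_m(C)$ connects no pair of $R$ in $H$. Its observable events are the transitions of $C$, and it is deterministic if $H$ is.
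\end{lemma}
\begin{proof}
Name the states of $C$ by bit strings of length $h=\lceil\log_2m\rceil$, and let $\alpha$ and $\omega$ be its initial and marked state. A transition $\theta=(p,a,q)$ of $C$, used as an event, acts on the states of $H$ as $a$ does. The unobservable transitions of $H$ are kept.

Add initial states $\top$, $\bot$, and $g_{j,b}$ for $1\le j\le h$ and $b\in\{0,1\}$. The event $\theta=(p,a,q)$ fixes $\top$ and $\bot$, takes $g_{j,p_j}$ to $g_{j,q_j}$, and takes $g_{j,1-p_j}$ to $\bot$, where $p_j$ and $q_j$ denote the $j$th bits. The only secret pair is $(\top,\top)$, which every observation connects. The non-secret pairs are those of $R$ together with $(g_{j,\alpha_j},\bot)$ and $(g_{j,\alpha_j},g_{j,1-\omega_j})$ for all $j$.

A sequence of transitions avoids the two new non-secret pairs with index $j$ if and only if, in the $j$th bit, it starts in $\alpha$, consecutive transitions fit together, and it ends in $\omega$. Hence it avoids all new non-secret pairs if and only if it is a path of $C$ from $\alpha$ to $\omega$. It connects a pair of $R$ if and only if its label does so in $H$.
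\end{proof}

\begin{theorem}\label{sqrt}
There is a logarithmic-space transformation from LBO to IFO that produces a deterministic system with $O(\sqrt n+\log\ell)$ states and $\poly(n,\ell)$ events.
\end{theorem}
\begin{proof}
Merge all unobservable events into one and number the states and events. The instance is now described by a string $y$ of length $\poly(n,\ell)$. Let $T$ be the machine of Lemma~\ref{space} accepting the non-opaque instances, and choose $N=O(\sqrt{n+\log\ell})$ so that $T$ uses at most $N^2-2$ cells on $y$. Apply Lemma~\ref{tm} with this $y$, empty $z$, and $k=N^2$.

The system $H(x)$ has $O(N)$ states and a constant number of events, so Lemma~\ref{det} makes it deterministic with $O(N)$ states. We declare all its states initial and apply Lemma~\ref{control} to it, to $R$, and to $C=\hat M$, which has size $\poly(n,\ell)$. By~\eqref{key}, the result is opaque if and only if $y$ is. It has $O(N+\log(n\ell))=O(\sqrt n+\log\ell)$ states.
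\end{proof}

This completes the proof of part~1 of Theorem~\ref{main}.

\subsection{Optimality of the transformations}\label{sec:opt}
A transformation with too few states would give a verification algorithm that is too efficient. We therefore prove lower bounds for verification and derive from them the bounds for transformations.

\subsubsection{Logarithmic-space transformations}
We combine Theorem~\ref{lba} with diagonalization, following the method of Meyer and Stockmeyer~\cite{MS}. We give the diagonal argument directly, so that the bound holds for all large $n$.

\begin{theorem}\label{spacelb}
Let $X$ be one of the six notions. Let $W$ be a nondeterministic Turing machine that, among the deterministic instances of $X$ with two observable events, accepts exactly the opaque ones. For all sufficiently large $n$, there is such an opaque instance, with at most $n$ states and of length $\poly(n)$, on which every accepting computation of $W$ uses $\Omega(n^{\kappa(X)})$ cells.
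\end{theorem}
\begin{proof}
Let $U$ be the set of strings $z=\langle T\rangle\#1^m$ such that $T$ is a nondeterministic machine with a binary work tape that has an accepting computation on $z$ within $m$ work cells. Direct simulation accepts $U$ in nondeterministic linear space. Let $\rho$ be the map given by Theorem~\ref{lba} for $U$ and $X$.

Let $T_0$ be a machine with a binary work tape that, on input $z$, simulates $W$ on $\rho(z)$ and recomputes the symbols of $\rho(z)$ on demand. Then $T_0$ accepts $z$ if and only if $z\notin U$. An accepting computation of $W$ with $s$ cells gives an accepting computation of $T_0$ with at most $c_0(s+\log|z|)$ cells, for a constant $c_0$.

Consider $z=\langle T_0\rangle\#1^m$. If $z\in U$, then $T_0$ accepts $z$ by the definition of $U$, and hence $z\notin U$. Therefore $z\notin U$. It follows that $\rho(z)$ is opaque and that no accepting computation of $T_0$ on $z$ fits into $m$ cells. Thus every accepting computation of $W$ on $\rho(z)$ satisfies $c_0(s+\log|z|)>m$. Since $|z|=m+O(1)$, we obtain $s=\Omega(m)$.

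The instance $\rho(z)$ has $O(m^{1/\kappa(X)})$ states and length $\poly(m)$. For a given large $n$, we can therefore choose $m=\Theta(n^{\kappa(X)})$ so that it has at most $n$ states.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, part 2]
Let $\tau$ be a logarithmic-space transformation from $X$ to $Y$, and let $n_\tau(y)$ be the number of states of $\tau(y)$. By Section~\ref{sec:lbo}, we can transform $\tau(y)$ in logarithmic space to an LBO instance with $O(n_\tau(y)^{\kappa(Y)})$ states, whatever its alphabet is. With Lemma~\ref{space}, we obtain a machine $W$ that accepts exactly the opaque instances $y$ of $X$ and uses $O(n_\tau(y)^{\kappa(Y)}+\log|y|)$ cells. For the instances of Theorem~\ref{spacelb}, we have $\log|y|=O(\log n)$, and hence $n_\tau(y)^{\kappa(Y)}=\Omega(n^{\kappa(X)})$.
\end{proof}

\subsubsection{Algorithmic complexity of deciding IFO}
For satisfiability, we only need to write an assignment once and then read it repeatedly. This allows a more economical memory than $H(x)$.

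\begin{lemma}\label{sat}
Fix a clause width and an even number $b\ge2$, and let $a=\lfloor\log_2\binom{b}{b/2}\rfloor$. A CNF formula of this width with $v$ variables can be mapped in polynomial time to an IFO instance with $2\sqrt{bv/a}+O(\log v)$ states and $\poly(v)$ events that is not opaque if and only if the formula is satisfiable.
\end{lemma}
\begin{proof}
After removing repetitions, there are $\poly(v)$ clauses. Split the variables into $r=\lceil v/a\rceil$ groups of size at most $a$, and let $N=\lceil\sqrt{br}\,\rceil$. Choose pairwise disjoint $b$-element sets $J_1,\dots,J_r\subseteq\{1,\dots,N\}^2$. Represent the assignments $\alpha$ to group $g$ by distinct sets $J_g(\alpha)\subseteq J_g$ of size $b/2$, which is possible by the choice of $a$.

The system $H$ has the states $p_1,\dots,p_N,d_1,\dots,d_N$ and the following observable events.
\begin{itemize}
\item $\mathit{write}(g,\alpha)$ has self-loops at all states and the transitions $p_i\to d_j$ for $(i,j)\in J_g(\alpha)$.
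\item $\#$ has self-loops at the states $d_j$ and no other transitions.
\item $\mathit{read}(g,\beta)$ has self-loops at all states and the transitions $d_j\to p_i$ for $(i,j)\in J_g\setminus J_g(\beta)$.
\end{itemize}
Let $R=\{(p_i,p_i)\mid1\le i\le N\}$. Let $C$ be a chain automaton marking the strings that consist of $\mathit{write}(1,\alpha_1)\cdots\mathit{write}(r,\alpha_r)\,\#$ followed, for each clause in turn, by one event $\mathit{read}(g,\beta)$ such that $\beta$ makes a literal of that clause true.

Under such a string, a run from $p_i$ to $p_i$ must move to some $d_j$ before $\#$ and move back after $\#$, and it can make no other change of state. As the sets $J_g$ are disjoint, the string connects a pair of $R$ if and only if $J_g(\alpha_g)\not\subseteq J_g(\beta)$ for one of its events $\mathit{read}(g,\beta)$. The two sets have the same size, so this means $\beta\ne\alpha_g$. Hence some string of $L_m(C)$ connects no pair of $R$ if and only if some assignment $(\alpha_1,\dots,\alpha_r)$ satisfies all clauses. The automaton $C$ has size $\poly(v)$, and Lemma~\ref{control} completes the proof.
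\end{proof}

\begin{theorem}\label{time}
Under ETH, IFO is not decidable in time $2^{o(n^2)}\poly(|y|)$. Under SETH, it is not decidable in time $2^{(1/4-\eps)n^2}\poly(|y|)$ for any $\eps>0$. Both bounds hold for instances with $\poly(n)$ events. For deterministic instances with two observable events, ETH excludes time $2^{o(n^2/\log n)}\poly(|y|)$.
\end{theorem}
\begin{proof}
Lemma~\ref{sat} gives $n^2=(4b/a+o(1))v$. With $b=2$, this proves the first claim. For the second, let $\eps<1/4$. Since $a\ge b-\log_2(b+1)-1$, we can fix $b$ so that $(1-4\eps)b/a<1$. The assumed algorithm then solves satisfiability in time $O(2^{(1-\delta)v})$, with $\delta>0$ independent of the clause width, contradicting SETH.

For the last claim, write a 3-CNF formula with $m$ clauses using $O(m\log m)$ bits. Satisfiability is decidable in linear space, so Theorem~\ref{lba} gives an IFO instance with $n=O(\sqrt{m\log m})$ states. Then $n^2/\log n=O(m)$.
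\end{proof}

The first bound matches the known upper bound $2^{n^2}\poly(|y|)$~\cite{BMO,MO} up to the constant in the exponent.

\subsubsection{Polynomial-time transformations}
\begin{proof}[Proof of Theorem~\ref{main}, part 3]
Suppose that such a transformation $\tau$ exists. Lemma~\ref{sat} turns a 3-CNF formula with $v$ variables into an IFO instance with $O(\sqrt v)$ states and $\poly(v)$ events. If $X$ is basic, we transform this instance to $X$ by Section~\ref{sec:lbo}. In both cases, we have an instance of $X$ with $O(v^{1/\kappa(X)})$ states and $\poly(v)$ events. Applying $\tau$ gives an instance of $Y$ with $o(v^{1/\kappa(Y)})$ states, and hence an LBO instance with $o(v)$ states and length $\poly(v)$. Lemma~\ref{space} decides it in time $2^{o(v)}$, contradicting ETH.
\end{proof}

For part~4, we use a theorem of Jansen and Pieterse~\cite[Theorem~10]{JP}: unless $\NP\subseteq\coNPpoly$, there is no $\eps>0$ and no polynomial-time algorithm that maps every $n$-vertex instance of 4-colorability to an equivalent instance, of any problem, with $O(n^{2-\eps})$ bits. The automaton below is the coloring automaton of Fernau and Krebs~\cite{FK}, with four colors.

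\begin{proof}[Proof of Theorem~\ref{main}, part 4]
We may assume $\eps<1$. Take a graph on the vertices $1,\dots,n$, and use the four colors as observable events. Let $A_S$ be a chain marking all strings of length $n$. The automaton $A_{NS}$ has the states $q_1,\dots,q_n$, with $q_1$ initial, the states $(c,h)$ for colors $c$ and $1\le h<n$, and a marked state $f$. Every event takes $q_i$ to $q_{i+1}$ for $i<n$, takes $(c,h)$ to $(c,h-1)$ for $h>1$, and fixes $f$. In addition, the event $c$ takes $(c,1)$ to $f$, and it takes $q_i$ to $(c,j-i)$ for every edge $\{i,j\}$ with $i<j$.

A string of length $n$ is marked by $A_{NS}$ if and only if it gives the same color to both ends of some edge. Thus the instance is not opaque if and only if the graph is 4-colorable. By Lemmas~\ref{enc} and~\ref{det} and Theorem~\ref{fromLBO}, we obtain an equivalent deterministic instance of $X$ with $O(n)$ states and two observable events.

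The assumed transformation maps it to an IFO instance with $N=O(n^{1-\eps})$ states and two observable events. After merging its unobservable events, we can describe it by five $N\times N$ Boolean matrices: three for the transitions and two for the secret and non-secret pairs. These are $O(n^{2-2\eps})$ bits, and hence $\NP\subseteq\coNPpoly$.
\end{proof}

\subsection{The case of a single observable event}
Let $\Sigma_o=\{a\}$. Lemma~\ref{enc} can no longer restore the number of observable events, so we use different constructions. By the \emph{observation graph} we mean the graph on $Q$ with an edge from $p$ to $q$ whenever $a$ connects $(p,q)$. For $m\ge1$, the observation $a^m$ connects $(p,q)$ if and only if this graph has a walk of length $m$ from $p$ to $q$.

The transformations from K-SO and INSO in~\cite{BM} compute how many observable steps are possible from each state, which is the obstacle to logarithmic space. We keep their idea of stretching each observable step, but let the new system count the steps itself.

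\begin{theorem}
For $\ell=1$, there is a logarithmic-space transformation from K-SO and INSO to CSO that produces $O(n^2)$ states and preserves determinism and $\ell$.
\end{theorem}
\begin{proof}
A walk of length $n$ contains a cycle, so $Z\cdot a^n\ne\emptyset$ implies $Z\cdot a^j\ne\emptyset$ for all $j$. Hence we may replace $K$ by $\min\{K,n\}$ and treat INSO as $K=n$.

The automaton $A_S$ has two parts. The first is $G$, with every $a$-transition leaving a state $p$ preceded by a chain of $n$ further $a$-transitions, shared by all $a$-transitions that leave $p$. It contains the initial states. The second part has the marked states $(q,j)$ for $q\in Q$ and $0\le j\le K$. It simulates $G$ and increases $j$ with every $a$, blocking when $j$ would exceed $K$. A new unobservable event leads from each $q\in Q_S$ in the first part to $(q,0)$.

For $0\le j\le n$, we have $a^{(n+1)i+j}\in P(L_m(A_S))$ if and only if $j\le K$ and $((I\cdot a^i)\cap Q_S)\cdot a^j\ne\emptyset$. Define $A_{NS}$ in the same way from $Q_{NS}$. Take the disjoint union, with the marked states of $A_S$ secret and those of $A_{NS}$ non-secret. It is current-state opaque if and only if $G$ is K-step opaque.
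\end{proof}

With one observable event, polynomial-time transformations avoid the quadratic cost of IFO altogether. The argument adapts Chrobak's normal form~\cite{Chr} to pairs of states.

\begin{theorem}
For $\ell=1$, there is a polynomial-time transformation from IFO to CSO that produces a deterministic system with at most $n$ states and one observable event.
\end{theorem}
\begin{proof}
Consider the strongly connected components $Z$ of the observation graph that contain an edge. Let $\pi_Z\le|Z|$ be the greatest common divisor of the cycle lengths in $Z$. Let $E_S(Z)$ be the set of residues modulo $\pi_Z$ of the lengths of the walks that visit $Z$ and lead from $p$ to $q$ for a secret pair $(p,q)$. Define $E_{NS}(Z)$ analogously. We compute these sets by searching a graph with at most $2n^2$ vertices, which records the state, the residue, and whether $Z$ has been visited.

Let $m\ge n^3+2n^2$. We claim that $a^m$ connects a secret pair if and only if $m\bmod\pi_Z\in E_S(Z)$ for some $Z$, and likewise for non-secret pairs. A walk of length $m$ contains a cycle, which gives one direction. Conversely, a residue in $E_S(Z)$ is witnessed by a walk of length less than $2n^2$ through some $q\in Z$. By Wielandt's theorem~\cite{Wie}, a primitive digraph with $h$ vertices has walks of every length at least $(h-1)^2+1$ between any two vertices. Applied to the $\pi_Z$th power of $Z$ on the cyclic class of $q$, it gives closed walks at $q$ of length $j\pi_Z$ for every $j\ge n^2$. Inserting one of them extends the witness to length $m$.

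The transformation tests all $m<n^3+2n^2$ directly. If it finds a violation, it outputs a fixed one-state non-opaque instance. If there is no violation and no component $Z$, it outputs a fixed one-state opaque instance. Otherwise, it outputs an $a$-cycle of length $\pi_Z$ for each $Z$, with position $0$ initial, the positions in $E_S(Z)$ secret, and those in $E_{NS}(Z)$ non-secret. This system is periodic, so it violates CSO if and only if it does so for some $m\ge n^3+2n^2$. By the claim, this happens if and only if the input violates IFO.
\end{proof}

\section{Conclusions}
For systems with at least two observable events, the six notions of opacity fall into two classes. The five basic notions are transformable to each other with linearly many states, whatever the value of $K$. Transforming IFO to any of them squares the number of states, and the opposite direction takes the square root if the alphabet is of polynomial size and may grow. These orders are optimal for logarithmic-space transformations unconditionally, and for polynomial-time transformations under ETH. Under ETH, the time complexity of IFO for polynomial-size alphabets is $2^{\Theta(n^2)}$.

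Some gaps remain. Under SETH, the best constant in this exponent lies between $1/4$ and $1$. For two observable events, our space bound is $\Omega(n^2)$, but the time bound under ETH loses a factor $\log n$ in the exponent. For transformations to IFO that preserve the number of observable events, we conditionally exclude $O(n^{1-\eps})$ states but not $o(n)$. For a single observable event, we give no lower bounds.

\begin{thebibliography}{99}
\bibitem{BM} J. Balun, T. Masopust. Comparing the notions of opacity for discrete-event systems. \emph{Discrete Event Dynamic Systems} 31, 2021. arXiv:2102.02889.
\bibitem{BM2} J. Balun, T. Masopust. K-step opacity in discrete event systems: Verification, complexity, and relations. arXiv:2109.02158, 2021.
\bibitem{BMO} J. Balun, T. Masopust, P. Osi\v{c}ka. Speed me up if you can: Conditional lower bounds on opacity verification. \emph{MFCS 2023}, LIPIcs 272, article 16. arXiv:2304.09920.
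\bibitem{Chr} M. Chrobak. Finite automata and unary languages. \emph{Theoretical Computer Science} 47, 1986.
\bibitem{FK} H. Fernau, A. Krebs. Problems on finite automata and the exponential time hypothesis. \emph{Algorithms} 10, 2017.
\bibitem{Imm} N. Immerman. Nondeterministic space is closed under complementation. \emph{SIAM Journal on Computing} 17, 1988.
\bibitem{IP} R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences} 62, 2001.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63, 2001.
\bibitem{JLF} R. Jacob, J.-J. Lesage, J.-M. Faure. Overview of discrete event systems opacity: Models, validation, and quantification. \emph{Annual Reviews in Control} 41, 2016.
\bibitem{JP} B. M. P. Jansen, A. Pieterse. Sparsification upper and lower bounds for graph problems and not-all-equal SAT. \emph{Algorithmica} 79, 2017. Theorem number as in arXiv:1509.07437.
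\bibitem{KR} K. H. Kim, F. W. Roush. Two-generator semigroups of binary relations. \emph{Journal of Mathematical Psychology} 17, 1978.
\bibitem{MO} T. Masopust, P. Osi\v{c}ka. On algorithms verifying initial-and-final-state opacity: Complexity, special cases, and comparison. arXiv:2402.17000, 2024.
\bibitem{MS} A. R. Meyer, L. J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. \emph{13th Symposium on Switching and Automata Theory}, 1972.
\bibitem{Sze} R. Szelepcs\'enyi. The method of forced enumeration for nondeterministic automata. \emph{Acta Informatica} 26, 1988.
\bibitem{Wie} H. Wielandt. Unzerlegbare, nicht negative Matrizen. \emph{Mathematische Zeitschrift} 52, 1950.
\bibitem{WL} Y.-C. Wu, S. Lafortune. Comparative analysis of related notions of opacity in centralized and coordinated architectures. \emph{Discrete Event Dynamic Systems} 23, 2013.
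\bibitem{Yin} X. Yin. Opacity in discrete event systems: A perspective and overview. arXiv:2602.22713, 2026.
\bibitem{YL} X. Yin, S. Lafortune. A new approach for the verification of infinite-step and K-step opacity using two-way observers. \emph{Automatica} 80, 2017.
\end{thebibliography}
\end{document}
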